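\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}

\title{Fewer Columns Suffice for Separable Semi-definite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex function $f(X)$ of an $n\times n$ positive semi-definite matrix is often minimized by gradient descent on $g(U)=f(UU^\top)$, with $U\in\R^{n\times p}$. If $f$ has condition number $\kappa$ and a rank-$r$ minimizer, then any width $p\ge r$ with $p>(\kappa-1)^2r/4$ excludes spurious local minima. This is known to be sharp already for $r=1$. We ask whether fewer columns suffice when $f$ is \emph{separable}, that is, a sum of losses on individual entries or blocks.

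For weighted least squares with a rank-one target, we show that the critical width drops from order $\kappa^2$ to between $\kappa/2-O(1)$ and $O(\kappa\log\kappa)$. When entries are missing, $O(\sqrt d)$ columns suffice for \emph{every} observation graph of maximum degree $d$, provided that the diagonal is observed and the entries of the target have comparable magnitudes. For sign matrices this is sharp within a factor of three. The bound extends to noisy data, with approximation ratio $1+O(d/p^2)$, and to rank $r$ when $f$ separates over $r\times r$ blocks. For entrywise losses the gain ends at rank two: the critical width is $\Theta(\kappa^2r)$ for all $r\ge2$.
\end{abstract}

\section{Introduction}
Consider a convex function $f$ of a matrix variable, and the semi-definite problem
\begin{equation}\label{eq:convex}
\underset{X\in\R^{n\times n}}{\text{minimize}}\quad f(X)\quad\text{subject to}\quad X\succeq0.
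\end{equation}
Following Burer and Monteiro \cite{BM}, one can remove the constraint by choosing a \emph{width} $p$ and solving
\begin{equation}\label{eq:factored}
\underset{U\in\R^{n\times p}}{\text{minimize}}\quad g(U):=f(UU^\top).
\end{equation}
Bhojanapalli, Kyrillidis and Sanghavi \cite{BKS} analyze factored gradient descent (\textsc{Fgd}), $U^+=U-\eta\nabla f(UU^\top)U$, started near an optimum. Extra columns can replace the good starting point. Zhang \cite[Theorem 1.1]{Zhang} proves that if $f$ is twice differentiable, $M$-smooth and $m$-strongly convex, and the solution of \eqref{eq:convex} has rank $r\le p<n$, then all second-order stationary points of $g$ are optimal when
\begin{equation}\label{eq:zhang}
p>\tfrac14(\kappa-1)^2r,\qquad\kappa=M/m.
\end{equation}
For $r=1$ he gives counterexamples at every smaller width.

Although \cite{BKS} treats general $f$, it motivates its step size (Section 3) and explains its rate (Lemma E.1) through one special class, the separable functions
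\[
f(X)=\sum_{i,j}\varphi_{ij}(X_{ij}).
\]
This class contains weighted low-rank approximation and, if some $\varphi_{ij}$ may vanish, matrix completion. Locally it serves there as a model for the general case. We ask whether it is also a model globally: \emph{does a separable objective need as many columns as a general one?}

\medskip\noindent\textbf{Overview of our results.} The answer depends on how the rank compares with the size of the pieces into which $f$ separates.
\begin{itemize}
\item[$(i)$] \emph{Missing entries.} Suppose we observe the diagonal and the edges of an arbitrary graph of maximum degree $d$. Then $\kappa=\infty$, and \eqref{eq:zhang} says nothing. For a rank-one sign matrix, $3(1+\sqrt{1+d})$ columns exclude spurious minima, whereas $1+\sqrt{1+d}$ columns may not. For arbitrary data in $[-1,1]$, every second-order point above this width is within a factor $1+O(d/p^2)$ of the best such matrix. Theorem \ref{thm:degree} gives the version for general losses, general factors and blocks.
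\item[$(ii)$] \emph{Bounded condition number.} For a rank-one target and weights in $[1,\kappa]$, width $O(\kappa\log\kappa)$ suffices, with no incoherence assumption (Theorem \ref{thm:kappa}). Width $\kappa/2-3$ does not. For non-quadratic losses, only the condition number of the \emph{individual} $\varphi_{ij}$ enters quadratically.
\item[$(iii)$] \emph{Rank two and higher.} Entrywise weighted least squares with a target of rank $r\ge2$ can need $\Omega(\kappa^2r)$ columns, which matches \eqref{eq:zhang} up to a constant (Theorem \ref{thm:ranktwo}).
\end{itemize}

\paragraph{Roadmap.} Section \ref{sec:prelim} fixes notation. Section \ref{sec:direction} introduces the direction along which we escape from stationary points. Sections \ref{sec:main} and \ref{sec:lower} state the upper and lower bounds. The upper bounds are proved in Section \ref{sec:proofs}, and Section \ref{sec:related} discusses earlier work. The appendices verify the counterexamples.

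\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Notation.} We write $\ip AB=\Tr(A^\top B)$. The Frobenius or Euclidean norm is $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. The symbols $\sigma_r(A)$, $A^\dagger$, $\circ$ and $J$ denote the $r$-th singular value, the pseudo-inverse, the entrywise product and the all-ones matrix. The indices $1,\dots,n$ are split into groups of size $b$. Accordingly, $X_{ij}$ is a $b\times b$ block of $X$, and $U_i$ is a block of $b$ rows of $U$. When $b=1$, the rows of $U$ are $u_i\in\R^p$.

\medskip\noindent\textbf{Assumptions.} We work with the following class.

\begin{definition}\label{def:sep}
A function $f$ is \emph{$b$-separable} with symmetric data matrix $Y$ if $f(X)=\sum_{i,j}\varphi_{ij}(X_{ij})$, where the $\varphi_{ij}:\R^{b\times b}\to[0,\infty)$ are $C^2$ and
\[
\varphi_{ji}(A)=\varphi_{ij}(A^\top),\qquad\varphi_{ij}(Y_{ij})=0,\qquad 0\preceq m_{ij}I\preceq\nabla^2\varphi_{ij}\preceq M_{ij}I.
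\]
We assume $M_{ij}\le\beta m_{ij}$ for all $i,j$ and some $\beta\ge1$. We put $m=\min m_{ij}$, $M=\max M_{ij}$ and $\kappa=M/m\in[1,\infty]$.
\end{definition}

Thus $\beta$ measures the variation of curvature within one loss, while $\kappa$ also counts the variation between losses. The main example is \emph{weighted least squares},
\begin{equation}\label{eq:wls}
f(X)=\tfrac12\sum_{i,j}W_{ij}\|X_{ij}-Y_{ij}\|^2,\qquad W_{ij}=W_{ji}\ge0,
\end{equation}
which has $\beta=1$ whatever the weights are.

Given $U$ and a direction $V\in\R^{n\times p}$, set $X=UU^\top$, $S=\nabla f(X)$ and $\dot X=UV^\top+VU^\top$. The matrix $S$ is symmetric, $\nabla g(U)=2SU$, and
\begin{equation}\label{eq:Q}
Q(V):=\tfrac12\nabla^2g(U)[V,V]=\ip S{VV^\top}+\tfrac12\nabla^2f(X)[\dot X,\dot X].
\end{equation}
Averaging the Hessian of $\varphi_{ij}$ along the segment from $Y_{ij}$ to $X_{ij}$ gives
\begin{equation}\label{eq:secant}
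S_{ij}=W_{ij}(X_{ij}-Y_{ij}),
\end{equation}
where $W_{ij}$ is a self-adjoint operator with spectrum in $[m_{ij},M_{ij}]$. For \eqref{eq:wls} it is the weight.

\begin{definition}
We call $U$ a \emph{second-order point} if $SU=0$ and $Q(V)\ge0$ for all $V$. It is a \emph{strict spurious minimum} if, in addition, $U$ has full column rank, $g(U)>\inf g$, and $Q(V)>0$ whenever $\dot X\ne0$.
\end{definition}

Every local minimum is a second-order point. A strict spurious minimum is a local minimum that is isolated up to rotations (Lemma \ref{lem:strict}).

\section{An escape direction}\label{sec:direction}
To motivate the analysis, take \eqref{eq:wls} with $b=1$ and $Y=zz^\top$. Let $U$ be stationary, with residual $\Delta=X-zz^\top$. The obvious way to leave $U$ is along $V=z\gamma^\top$, for a unit vector $\gamma\in\R^p$. The first term of \eqref{eq:Q} then equals $-\sum W_{ij}\Delta_{ij}^2$, which is a gain. The second term charges for moving every entry, including entries that are already fitted exactly. Large weights on those entries raise the cost and add nothing to the gain.

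We remove this charge by rescaling each row while we move it. Let $V$ have rows
\begin{equation}\label{eq:direction}
v_i=z_i\gamma-y_iu_i,\qquad y_i=\ip{u_i}{\gamma}/z_i.
\end{equation}
Then $\dot X_{ij}=-(y_i+y_j)\Delta_{ij}$, so every entry moves in proportion to its own residual. Gain and cost become sums of the same terms $W_{ij}\Delta_{ij}^2$, and the weights drop out of the comparison. If $\|u_i\|=|z_i|=1$, then \eqref{eq:direction} is the tangent direction used for synchronization on spheres \cite{MTG,MMMO,MB}. Here there is no constraint to be tangent to, and the formula is useful because of this proportionality.

For a random $\gamma$, the mean of $y_i^2$ is $\|u_i\|^2/(pz_i^2)$. A spurious point can therefore survive at large width only if some rows are much longer than they should be. Both of our upper bounds show that long rows are impossible or unstable.

\paragraph{A toy example.} Let $n=8$ and $Y=J$. Put weight one on the diagonal and on the edges of the cube, and zero elsewhere. Let $u_i\in\R^3$ run over the vertices $2^{-1/2}(\pm1,\pm1,\pm1)$. The diagonal entries equal $3/2$ and are too large, while the edge entries equal $1/2$ and are too small. The three neighbors of a vertex sum to that vertex, so the two effects cancel and $SU=0$. This point is a strict spurious minimum. It is the case $p=3$ of Theorem \ref{thm:rankone}$(i)$.

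\section{Global guarantees for the factored problem}\label{sec:main}
Throughout this section $f$ is $b$-separable. We use one of two assumptions.
\begin{itemize}
\item[$(A1)$] \emph{Observed diagonal.} We have $m_{ii}>0$ for all $i$. We compare with a matrix $Z\in\R^{n\times r}$ whose blocks $Z_i\in\R^{b\times r}$ all have rank $r$. In particular, $r\le b$.
\item[$(A2)$] \emph{Rank-one target.} We have $b=1$, $\kappa<\infty$ and $Y=zz^\top$ for some $z\ne0$.
\end{itemize}
Under $(A1)$ the data $Y$ are arbitrary, and $ZZ^\top$ need not be optimal.

\subsection{Width $\sqrt d$ with missing entries}
\begin{theorem}[Comparison with any block-wise full-rank factor]\label{thm:degree}
Assume $(A1)$, and let
\begin{equation}\label{eq:B}
B=\max_i\frac{\sqrt b}{2\sigma_r(Z_i)^2}\Bigg(\|Y_{ii}\|+\Big(\sum_j\frac{M_{ij}}{m_{ii}}\|Y_{ij}\|^2\Big)^{1/2}\Bigg).
\end{equation}
If $p\ge p_0\ge6\beta B$, then every second-order point $U\in\R^{n\times p}$ satisfies
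\[
f(UU^\top)\le\Big(1+\frac{3p_0^2}{p^2}\Big)f(ZZ^\top).
\]
\end{theorem}

The guarantee has no additive term. If $ZZ^\top$ fits the data, every second-order point is therefore a global minimizer. Evaluating \eqref{eq:B} for $0/1$ weights gives the following statement.

\begin{corollary}[Completion on any graph]\label{cor:graph}
In \eqref{eq:wls} take $b=r$. Let $W_{ij}=1$ on the diagonal and on the edges of a graph of maximum degree $d$, and let $W_{ij}=0$ otherwise. Suppose that $\|Y_{ij}\|_2\le1$ on the observed blocks and that $\sigma_r(Z_i)^2\ge1/\mu$ for all $i$. Then Theorem \ref{thm:degree} holds with
\[
p_0=3\mu r\big(1+\sqrt{1+d}\big).
\]
\end{corollary}

For $r=1$ and $Y=zz^\top$, one may take $\mu=\max_iz_i^2/\min_iz_i^2$ after scaling. For sign vectors and orthogonal blocks, $\mu=1$. The width is independent of $n$, and the graph need not be random or expanding.

\subsection{Width $\kappa\log\kappa$ under strong convexity}
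For dense weights, $B$ grows with $n$, and it is infinite if $z$ has a zero entry. The next bound depends on neither $n$ nor $z$.

\begin{theorem}[Nearly linear width]\label{thm:kappa}
Assume $(A2)$. If
\[
p\ge102\,\beta^2\kappa\log_2(4\kappa),
\]
then every second-order point $U\in\R^{n\times p}$ satisfies $UU^\top=zz^\top$.
\end{theorem}

For bounded $\beta$, and in particular for weighted least squares, this improves \eqref{eq:zhang} by a factor of order $\kappa/\log\kappa$. The constant is not optimized, and \eqref{eq:zhang} remains the better bound for moderate $\kappa$.

Both theorems carry over to the algorithm by a standard argument, given in Appendix \ref{app:support}.

\begin{corollary}[\textsc{Fgd} without a special initialization]\label{cor:fgd}
Let $f$ be as in \eqref{eq:wls} with all $W_{ii}>0$, and fix a ball in $\R^{n\times p}$. For every sufficiently small step size and almost every starting point in the ball, \textsc{Fgd} converges to a second-order point. Under the respective hypotheses, Theorems \ref{thm:degree} and \ref{thm:kappa} apply to its limit.
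\end{corollary}

\section{Lower bounds}\label{sec:lower}
In this section $b=1$, and $Y$ is positive semi-definite of rank at most $p$, so $\min g=0$. One configuration, a regular simplex together with its reflection in the origin, shows that both upper bounds are nearly tight.

\begin{theorem}[Rank one]\label{thm:rankone}
Consider \eqref{eq:wls} with $Y=J$. A strict spurious minimum of width $p$ exists in each of the following cases.
\begin{itemize}
\item[$(i)$] For every $p\ge3$, with the $0/1$ weights of Corollary \ref{cor:graph} on a suitable regular graph of degree $d=p(p-2)$. Here $p=1+\sqrt{1+d}$.
\item[$(ii)$] For every $p\ge1$ and $\kappa\ge2p+6$, with $n=2p+2$ and suitable weights in $\{1,\kappa\}$.
\end{itemize}
\end{theorem}

For entrywise losses, neither upper bound extends to rank two.

\begin{theorem}[Higher rank]\label{thm:ranktwo}
Consider \eqref{eq:wls}.
\begin{itemize}
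\item[$(i)$] For all $r\ge2$ and $\kappa\ge91$, there is an instance with $\operatorname{rank}Y=r$ and weights in $[1,\kappa]$ that has a strict spurious minimum of some width $p\ge\kappa^2r/1536$.
\item[$(ii)$] For all $p\ge2$ and $\varepsilon>0$, there is an instance with $n=4p$, $\operatorname{rank}Y=2$, $Y_{ii}=1$ and $\sum_{j\ne i}W_{ij}\le\varepsilon W_{ii}$ for all $i$ that has a strict spurious minimum of width $p$.
\end{itemize}
\end{theorem}

Some dependence on $\beta$ is also needed in Theorem \ref{thm:kappa}.

\begin{proposition}\label{prop:beta}
For every power of two $p\ge32$, there is a non-quadratic $1$-separable $f$ with $Y=J$ and $\kappa=8\sqrt p$ that has a strict spurious minimum of width $p$.
\end{proposition}

The proofs are in Appendices \ref{app:one} and \ref{app:two}.

\section{Proofs of the global guarantees}\label{sec:proofs}
Throughout, $U$ is a second-order point and $\Delta=X-ZZ^\top$. Since $SX=0$,
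\begin{equation}\label{eq:gain}
\ip S{ZZ^\top}=-\ip S\Delta,\qquad\sum_j\ip{S_{ij}}{X_{ij}}=0\quad\text{for every }i.
\end{equation}

\subsection{The basic identity}
The following lemma is the matrix form of \eqref{eq:direction}. It holds for any $f$. Separability will matter because $L$ can be chosen block diagonal.

\begin{lemma}[Escape lemma]\label{lem:escape}
Let $SU=0$. Let $\Gamma\in\R^{p\times r}$ and $L\in\R^{n\times n}$ satisfy $LZ=U\Gamma$. Then $V=Z\Gamma^\top-LU$ satisfies
\[
\dot X=-(L\Delta+\Delta L^\top),\qquad
\ip S{VV^\top}=\ip S{Z\Gamma^\top\Gamma Z^\top}+\ip S{2L^2\Delta+L\Delta L^\top}.
\]
\end{lemma}

\begin{proof}
We have $VU^\top=ZZ^\top L^\top-LX$. Adding the transpose gives the first identity. Next,
\[
\ip S{VV^\top}=\ip S{Z\Gamma^\top\Gamma Z^\top}-2\ip S{L^2ZZ^\top}+\ip S{LXL^\top}.
\]
Since $SU=0$, both $\ip S{L^2X}$ and $\ip S{LZZ^\top L^\top}=\ip S{U\Gamma\Gamma^\top U^\top}$ vanish. Add twice the first and subtract the second.
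\end{proof}

\subsection{Proof of the $\sqrt d$ bound (Theorem \ref{thm:degree})}
\noindent\textit{Step I: Bounding the diagonal blocks.} Write $\|A\|_{ij}^2=\ip A{W_{ij}A}$. By \eqref{eq:secant} and \eqref{eq:gain},
\[
\sum_j\|X_{ij}-\tfrac12Y_{ij}\|_{ij}^2=\tfrac14\sum_j\|Y_{ij}\|_{ij}^2.
\]
Keep only the term $j=i$ on the left. The triangle inequality and \eqref{eq:B} give
\begin{equation}\label{eq:diag}
\sqrt b\,\|X_{ii}\|\le B\,\sigma_r(Z_i)^2.
\end{equation}

\medskip\noindent\textit{Step II: Summing the second-order condition.} Let $\Gamma$ run over the $pr$ standard basis matrices of $\R^{p\times r}$. Then
\[
\sum_\Gamma\Gamma^\top\Gamma=pI,\qquad\sum_\Gamma\Gamma A\Gamma=A^\top\ \ (A\in\R^{r\times p}),\qquad\sum_\Gamma\Gamma A\Gamma^\top=\Tr(A)I\ \ (A\in\R^{r\times r}).
\]
For each $\Gamma$, let $L$ be block diagonal with blocks $L_i=U_i\Gamma Z_i^\dagger$. By $(A1)$, $LZ=U\Gamma$. The summation formulas give
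\begin{align*}
\sum_\Gamma L_i^2\Delta_{ij}&=X_{ii}Z_i^{\dagger\top}Z_i^\dagger\Delta_{ij},\\
\sum_\Gamma L_i\Delta_{ij}L_j^\top&=\Tr\big(Z_i^\dagger\Delta_{ij}Z_j^{\dagger\top}\big)X_{ij},\\
\sum_\Gamma\|L_i\Delta_{ij}\|^2&=\Tr(X_{ii})\,\|Z_i^\dagger\Delta_{ij}\|^2.
\end{align*}
By \eqref{eq:diag}, the first two have norm at most $B\|\Delta_{ij}\|$, and the third is at most $B\|\Delta_{ij}\|^2$. For the second we used $|\Tr A|\le\sqrt r\|A\|$, $r\le b$, and $\|X_{ij}\|^2=\ip{U_i^\top U_i}{U_j^\top U_j}\le\|X_{ii}\|\|X_{jj}\|$.

Now sum $Q(V)\ge0$ over the directions of Lemma \ref{lem:escape}. Using \eqref{eq:gain} and $\frac12\|\dot X_{ij}\|^2\le\|L_i\Delta_{ij}\|^2+\|L_j\Delta_{ji}\|^2$, we obtain
\begin{equation}\label{eq:summed}
p\ip S\Delta\le3B\sum_{i,j}\|S_{ij}\|\|\Delta_{ij}\|+2B\sum_{i,j}M_{ij}\|\Delta_{ij}\|^2.
\end{equation}

\medskip\noindent\textit{Step III: Passing to function values.} Put $F=f(X)$ and $D^2=\sum m_{ij}\|\Delta_{ij}\|^2$. The lower bounds on the Hessians give
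\[
\ip S\Delta\ge F-f(ZZ^\top)+\tfrac12D^2.
\]
Each $\varphi_{ij}$ is nonnegative and $M_{ij}$-smooth, so $\|S_{ij}\|^2\le2M_{ij}\varphi_{ij}(X_{ij})$. By Cauchy--Schwarz, the first sum in \eqref{eq:summed} is at most $\sqrt{2\beta F}\,D$. The second is at most $\beta D^2$. Since $2\beta B/p\le1/3$,
\[
F-f(ZZ^\top)\le\frac{3B}p\sqrt{2\beta F}\,D-\frac{D^2}6\le\frac{27\beta B^2}{p^2}F\le\frac{3p_0^2}{4p^2}F.
\]
The theorem follows because $(1-\frac34x)^{-1}\le1+3x$ on $[0,1]$.\qed

\subsection{Proof of the $\kappa\log\kappa$ bound (Theorem \ref{thm:kappa})}
Rows can now be long, so we add to \eqref{eq:direction} a term that pushes long rows further along $\gamma$. This shows that a certain $p\times p$ matrix has only $O(\beta^2\kappa)$ eigenvalues at each scale. We then count the scales.

If $z_i=0$, then \eqref{eq:secant} and \eqref{eq:gain} give $\sum_jW_{ij}X_{ij}^2=0$, so $u_i=0$. Deleting such indices leaves a second-order point of a smaller instance. Rescaling $X$ changes neither $\beta$ nor $\kappa$. We may thus assume that $\|z\|=1$ and that no $z_i$ vanishes. Suppose $\Delta\ne0$, and define
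\[
\cE_i=\sum_jW_{ij}\Delta_{ij}^2,\qquad\cE=\sum_i\cE_i>0,\qquad C=U^\top(I-zz^\top)U.
\]
By \eqref{eq:gain}, $z_i(Sz)_i=-\cE_i$ and $z^\top Sz=-\cE$.

\begin{lemma}[Few eigenvalues at each scale]\label{lem:window}
For every $\lambda>0$, fewer than $201\beta^2\kappa$ eigenvalues of $C$ lie in $[\lambda,2\lambda]$.
\end{lemma}

\begin{proof}
Suppose not. Intersecting the corresponding spectral subspace with $(U^\top z)^\perp$ gives a subspace of dimension $q\ge200\beta^2\kappa$. Let $\gamma$ run over an orthonormal basis of it, and denote the average over $\gamma$ by a bar. With $y_i=\ip{u_i}\gamma/z_i$, put
\[
x_i=\overline{y_i^2},\qquad h_i=z_ix_i,\qquad\cA=\sum_i\cE_ix_i,\qquad\cC=M\|h\|^2\sum_iz_i^2x_i.
\]

\noindent\textit{Step I: $\cC$ is much smaller than $\cA$.} Since $\gamma\perp U^\top z$,
\[
\sum_iz_i^2x_i=\overline{\|U\gamma\|^2}=\overline{\gamma^\top C\gamma}\in[\lambda,2\lambda].
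\]
Hence $h\ne0$ and $\cC\le2M\lambda\|h\|^2$. The $i$-th column of $\Delta$ is $Uu_i-z_iz$. Projecting it onto $z^\perp$ gives
\[
\cE_i\ge m\,u_i^\top Cu_i\ge m\lambda\sum_\gamma\ip{u_i}\gamma^2=m\lambda q\,z_i^2x_i.
\]
Therefore $\cA\ge m\lambda q\|h\|^2>0$, and
\begin{equation}\label{eq:theta}
\theta:=\sqrt{\cC/\cA}\le\sqrt{2\kappa/q}\le\frac1{10\beta}.
\end{equation}

\noindent\textit{Step II: The first term of $Q$.} Let $L=\operatorname{diag}(y)$, $V_0=z\gamma^\top-LU$ and
\[
V=V_0+t\,h\gamma^\top,\qquad t=4\beta.
\]
By Lemma \ref{lem:escape},
\[
\ip S{V_0V_0^\top}=-\cE+\sum_{i,j}W_{ij}\Delta_{ij}^2(2y_i^2+y_iy_j)\le3\sum_i\cE_iy_i^2.
\]
Moreover, $V_0\gamma=z-L^2z$ has average $z-h$, and $h^\top Sz=-\cA$. Thus
\[
\overline{\ip S{VV^\top}}\le(3-2t)\cA+(t^2-2t)\,h^\top Sh.
\]
By Cauchy--Schwarz,
\[
|h^\top Sh|\le\sum_{i,j}\Big(\sqrt{W_{ij}x_i}\,|\Delta_{ij}|\Big)\Big(\sqrt{Mx_i}\,|z_ih_j|\Big)\le\sqrt{\cA\cC}=\theta\cA.
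\]

\noindent\textit{Step III: The second term of $Q$.} Let $H_{ij}=\varphi_{ij}''(X_{ij})$, so that $H_{ij}\le\min\{\beta W_{ij},M\}$. We have
\[
\dot X_{ij}=-(y_i+y_j)\Delta_{ij}+t\big(h_i(U\gamma)_j+(U\gamma)_ih_j\big).
\]
In the squared norm $\overline{\sum_{i,j}H_{ij}(\cdot)_{ij}^2}$, the first summand is at most $4\beta\cA$ and the second is at most $4t^2\cC$. The triangle inequality gives
\[
\tfrac12\overline{\textstyle\sum_{i,j}H_{ij}\dot X_{ij}^2}\le2\big(\sqrt\beta+t\theta\big)^2\cA.
\]

\noindent\textit{Step IV: Combining the bounds.} By \eqref{eq:theta}, $t\theta\le0.4$. Since $\beta\ge1$,
\[
\overline{Q(V)}/\cA\le3-8\beta+0.4(4\beta-2)+2(1.4)^2\beta=2.2-2.48\beta<0.
\]
This contradicts $Q\ge0$.
\end{proof}

It remains to locate the eigenvalues of $C$. Let $\sigma$ be the smallest eigenvalue of $U^\top U$, with unit eigenvector $\gamma$. Let $\Pi$ be the projection onto the range of $U$, and put $w=(I-\Pi)z$. Then $\|w\|\le1$. Also $\|w\|\le\|\Delta\|$, because $(I-\Pi)\Delta=-wz^\top$.

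For $V=w\gamma^\top$ we have $\ip S{VV^\top}=z^\top Sz=-\cE$ and $\|\dot X\|^2=2\sigma\|w\|^2$. So $Q(V)\ge0$ yields
\[
m\|\Delta\|^2\le\cE\le M\sigma\|w\|^2.
\]
The two bounds on $\|w\|$ now give $\kappa\sigma\ge1$ and $\|\Delta\|^2\le\kappa\sigma\le\kappa^2\sigma^2$. Consequently
\[
\|C\|=\|(I-zz^\top)\Delta(I-zz^\top)\|\le\kappa\sigma.
\]
At most $\kappa$ eigenvalues of $C$ are therefore $\sqrt\kappa\,\sigma$ or larger. At most one is below $\sigma$, since $C$ differs from $U^\top U$ by a matrix of rank at most one. The others lie in $\lceil\frac12\log_2\kappa\rceil\le\frac12\log_2(4\kappa)$ intervals of the form $[\lambda,2\lambda]$. By Lemma \ref{lem:window},
\[
p\le1+\kappa+\tfrac{201}2\beta^2\kappa\log_2(4\kappa)<102\beta^2\kappa\log_2(4\kappa).
\]
This contradicts the hypothesis, so $\Delta=0$.\qed

\section{Related work}\label{sec:related}
\noindent\textbf{Convex approaches and weighted approximation.} Convex relaxation solves matrix completion under random sampling \cite{CR}, and a higher-order relaxation handles rank one on deterministic patterns \cite{CD}. Weights create local minima in low-rank approximation \cite{SJ}, and weighted rank-one approximation of a rectangular matrix is NP-hard \cite{GG}. Theorem \ref{thm:degree} does not conflict with this, because $UU^\top$ may have rank $p$. Our results concern what local search on \eqref{eq:factored} achieves. The convex problem \eqref{eq:convex} is tractable in all the cases we consider.

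\medskip\noindent\textbf{Landscapes of the factored problem.} The closest result is Zhang's bound \eqref{eq:zhang}. The rank-one direction $w\gamma^\top$ at the end of Section \ref{sec:proofs} is standard in that literature, and by itself it gives only $p=O(\kappa^2)$. Recent extensions treat noise and regularization under restricted strong convexity \cite{MZ}, and rank-one measurements \cite{McRae}. For generic costs, a width of the order of the square root of the number of constraints suffices \cite{BVB,BBJN}. For completion on a $d$-regular graph, that count would suggest width $\sqrt{nd}$.

Under random sampling and incoherence, regularized completion has no spurious minima at $p=r$ \cite{GLM}. For deterministic patterns it can have exponentially many at that width \cite{YZLS}. We know of no earlier bound on the width that exploits separability for arbitrary weights.

\medskip\noindent\textbf{Synchronization.} Averaging the second-order condition over a common direction goes back to work on synchronization and Max-Cut \cite{MTG,MMMO}. For orthogonal $Z_i$, the direction of Lemma \ref{lem:escape} is the one used by McRae and Boumal \cite{MB}. They show that $p\ge r+2$ suffices for noiseless synchronization on any connected graph. Bounds that are linear in the condition number of a dual certificate appear in \cite{Ling,RW}. In all these works the objective is linear in $X$, and constraints fix the diagonal blocks.

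Our additions are the residual identity for unconstrained rows, the control of long rows, and the counterexamples. Theorem \ref{thm:rankone} shows that the constant width of \cite{MB} does not survive in unconstrained least squares. Antipodal pairs of basis vectors, which we use in Appendix \ref{app:two}, were used to build spurious minima for Max-Cut in \cite{OSV}. Table \ref{tab} collects the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{llccc}
\toprule
Reference&Objective&Rank&Sufficient width&Spurious points at width\\
\midrule
\cite{Zhang}&general, condition number $\kappa$&$1$&$>(\kappa-1)^2/4$&$\le(\kappa-1)^2/4$\\
\midrule
This work&weights in $[1,\kappa]$&$1$&$O(\kappa\log\kappa)$&$\le\kappa/2-3$\\
This work&degree $d$, sign matrix&$1$&$3(1+\sqrt{1+d})$&$1+\sqrt{1+d}$\\
This work&weights in $[1,\kappa]$&$r\ge2$&$O(\kappa^2r)$, by \cite{Zhang}&$\Omega(\kappa^2r)$\\
\bottomrule
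\end{tabular}
\caption{Widths at which all second-order points are optimal, and widths at which counterexamples exist.}\label{tab}
\end{table}

\section{Conclusion}
Separable objectives can need far fewer columns than their condition number suggests. When the rank is at most the block size, one can leave a stationary point without disturbing, to first order, the blocks that are already fitted. For rank-one weighted least squares, this determines the critical width up to a constant in terms of the degree, and up to a logarithm in terms of $\kappa$. For entrywise losses of higher rank, the general quadratic law is the correct one.

We do not know whether the logarithm in Theorem \ref{thm:kappa} is necessary. The best dependence on $\beta$ is also open, as is the best dependence on $\mu$ and $r$ in Corollary \ref{cor:graph}. Finally, Corollary \ref{cor:fgd} is asymptotic, and we have not proved iteration bounds at these widths.

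\appendix
\section{Supporting lemmata}\label{app:support}
\begin{lemma}\label{lem:strict}
If $U$ is a strict spurious minimum, then $g(U')>g(U)$ for all $U'$ near $U$ with $U'U'^\top\ne UU^\top$.
\end{lemma}
\begin{proof}
Replace $U'$ by its rotation $U+V$ that is nearest to $U$. Then $U^\top V$ is symmetric and $V\ne0$. Since $U$ has full column rank,
\[
\|\dot X\|^2=2\|UV^\top\|^2+2\|U^\top V\|^2>0.
\]
So $Q$ is positive definite on the subspace where $U^\top V$ is symmetric, and Taylor's theorem applies.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\Pi$ be the projection onto the range of $U$.
\begin{itemize}
\item[$(i)$] If $U^\top U=\sigma I$, then $\frac12\|\dot X\|^2=\frac12\|\Pi\dot X\Pi\|^2+\sigma\|(I-\Pi)V\|^2$.
\item[$(ii)$] Suppose that the rows of $U$ come in pairs $\pm u_k$, and write the corresponding rows of $V$ as $v_k\pm v_k'$. Then
\[
\sum_{\epsilon,\epsilon'=\pm1}\dot X_{(k,\epsilon),(l,\epsilon')}^2\ge4\ip{v_k}{u_l}^2+4\ip{v_l}{u_k}^2,\qquad
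\sum_{\epsilon=\pm1}\dot X_{(k,\epsilon),(k,\epsilon)}^2=8\ip{u_k}{v_k}^2+8\ip{u_k}{v_k'}^2.
\]
\end{itemize}
\end{lemma}
\begin{proof}
For $(i)$, split $\dot X$ into four blocks using $\Pi$ and $I-\Pi$. For $(ii)$, square and sum
\[
\dot X_{(k,\epsilon),(l,\epsilon')}=\epsilon'\ip{v_k}{u_l}+\epsilon\ip{u_k}{v_l}+\epsilon\epsilon'\big(\ip{v_k'}{u_l}+\ip{u_k}{v_l'}\big).\qedhere
\]
\end{proof}

In case $(ii)$ we write $V=V_e+V_o$. The \emph{even} part $V_e$ has rows $v_k$, and the \emph{odd} part $V_o$ has rows $\pm v_k'$.

\begin{proof}[Proof of Corollary \ref{cor:fgd}]
The function $g$ is a coercive polynomial, and \textsc{Fgd} is gradient descent on $g$ with step $\eta/2$. Take a compact sublevel set that contains the ball. For small $\eta$, the iterates remain in it, and each step decreases $g$ by at least $\frac\eta4\|\nabla g\|^2$. Bounded iterates of such a descent method on an analytic function converge to a single point \cite{AMA}, which is then stationary.

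Modify $g$ away from the sublevel set so that its Hessian is bounded in norm, say by $\Lambda$. For step sizes below $1/\Lambda$, the starting points from which gradient descent converges to a stationary point with a negative Hessian eigenvalue form a null set \cite{Lee}.
\end{proof}

\section{Lower bound proofs for rank one}\label{app:one}
We prove Theorem \ref{thm:rankone}. Let $N=p+1$. Choose $s_1,\dots,s_N\in\R^p$ with Gram matrix $NI-J$, so that $\sum s_k=0$ and $\sum s_ks_k^\top=NI$. Let $U$ have the $2N$ rows
\[
u_{k,\pm}=\pm\sqrt a\,s_k.
\]
Put weight $1$ on the diagonal, weight $w>0$ between $(k,+)$ and $(l,-)$ for $k\ne l$, and weight $\omega\in\{0,1\}$ elsewhere. Set
\[
a=\frac{w+1-2\omega}{w+p+\omega N},\qquad h_1=\omega(1+a),\qquad h_2=w(1-a).
\]

\noindent\textit{Step I: Stationarity.} The choice of $a$ is equivalent to
\[
\alpha:=ap-1+h_1=h_2-\omega(ap+1).
\]
Ordering the indices by sign, we get
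\[
S=\begin{pmatrix}\alpha I-h_1J&\alpha I-h_2J\\\alpha I-h_2J&\alpha I-h_1J\end{pmatrix},
\]
and hence $SU=0$.

\medskip\noindent\textit{Step II: The Hessian.} Let $V$ have rows $v_k\pm v_k'$, and put $v=\sum v_k$ and $v'=\sum v_k'$. Then
\[
\ip S{VV^\top}=4\alpha\sum_k\|v_k\|^2-2(h_1+h_2)\|v\|^2+2(h_2-h_1)\|v'\|^2.
\]
Also $\dot X_{(k,+),(l,-)}=\sqrt a\,(A_{kl}-A'_{kl})$, where
\[
A_{kl}=\ip{s_k}{v_l}-\ip{s_l}{v_k},\qquad A'_{kl}=\ip{s_k}{v_l'}+\ip{s_l}{v_k'}.
\]
The matrix $A$ is skew and $A'$ is symmetric. The nonzero singular values of $A$ come in pairs, and $(A\mathbf 1)_k=\ip{s_k}v$. Thus $\|A\|^2\ge2\|A\mathbf 1\|^2/N=2\|v\|^2$. In the second term of \eqref{eq:Q}, keep only the diagonal and the entries of weight $w$. With Lemma \ref{lem:split}$(ii)$ for the diagonal,
\[
Q(V)\ge4\alpha\sum_k\|v_k\|^2+2(wa-h_1-h_2)\|v\|^2+2(h_2-h_1)\|v'\|^2+wa\sum_{k\ne l}(A'_{kl})^2+a\sum_k(A'_{kk})^2.
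\]
Suppose that
\begin{equation}\label{eq:cond}
0<a<1,\qquad\alpha>0,\qquad h_2\ge h_1,\qquad wa\ge h_1+h_2.
\end{equation}
Then $Q\ge0$. Equality forces all $v_k=0$ and $A'=0$, hence $\dot X=0$. Since $a\ne1$, we have $g(U)>0$. So $U$ is a strict spurious minimum.

\medskip\noindent\textit{Step III: Part $(ii)$.} Take $\omega=1$ and $w=\kappa\ge2p+6$. Then $a=(\kappa-1)/(\kappa+2p+1)$, $\alpha=aN$, and $h_2=\alpha+ap+1\ge h_1$. Finally,
\[
wa-h_1-h_2=\frac{\kappa(\kappa-2p-5)-2p}{\kappa+2p+1}>0,
\]
so \eqref{eq:cond} holds.

\medskip\noindent\textit{Step IV: Part $(i)$.} Take $\omega=0$ and $w=p-2$. Then $a=\frac12$, $h_1=0$ and $\alpha=h_2=wa>0$, so \eqref{eq:cond} holds.

To obtain $0/1$ weights, replace every index by $w$ clones that carry the same row of $U$. Join each clone of $(k,+)$ to each clone of $(l,-)$ for $k\ne l$, and give every diagonal entry weight one. The graph is regular of degree $wp=p(p-2)$, and the stationarity equations are unchanged.

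Let $\widetilde V$ be a direction for the new instance. Let $V$ collect its averages over clones, and let $E$ collect the deviations from these averages. The off-diagonal part of the first term of \eqref{eq:Q} depends only on $V$, and every diagonal entry of $S$ equals $\alpha$. Applying Jensen's inequality to the second term gives
\[
\widetilde Q(\widetilde V)\ge w\,Q(V)+\alpha\|E\|^2.
\]
The cloned point is therefore also a strict spurious minimum.\qed

\section{Lower bound proofs for higher rank and non-quadratic losses}\label{app:two}
\subsection{Proof of Theorem \ref{thm:ranktwo}$(i)$}
First let $r=2$. Let $p$ be the largest power of two with $16\sqrt p\le\kappa$. Then $p\ge32$ and $p>\kappa^2/512$. Let $\mathcal B_1$ be the standard basis of $\R^p$, and let $\mathcal B_2$ be an orthonormal Hadamard basis.

An index consists of a \emph{copy} $c\in\{1,2\}$, a \emph{basis} $\ell\in\{1,2\}$, a vector $\xi\in\mathcal B_\ell$ and a sign. Its row in $U$ is $\pm\rho\xi$, where $\rho^2=\sqrt p/2$. Thus $n=8p$ and $U^\top U=\sigma I$ with $\sigma=4\sqrt p$. Entries of $X$ between different bases equal $\pm\frac12$. Let $Y_{ij}=1$ within a copy and $Y_{ij}=0$ between copies. The weights are:
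\begin{itemize}
\item $9$ on the set $\mathcal P$ of entries with the same copy, different bases and $X_{ij}=\frac12$;
\item $\kappa$ on the set $\mathcal R$ of entries with different copies, the same basis and different vectors, where $X_{ij}=Y_{ij}=0$;
\item $1$ elsewhere.
\end{itemize}

\noindent\textit{Step I: The gradient.} Let $\Xi$ be the indicator matrix of the entries with the same copy and different bases. The indicator of $\mathcal P$ is $\Xi\circ(X+\frac12J)$. Hence
\[
S=S_o+S_e,\qquad S_o=X\circ(J-4\Xi),\qquad S_e=-(Y+2\Xi).
\]
The matrix $S_o$ vanishes on even vectors, and $S_e$ vanishes on odd vectors.

Let $U_{(c,\ell)}$ be $U$ with all rows outside copy $c$ and basis $\ell$ set to zero. The columns of the four matrices $p^{-1/4}U_{(c,\ell)}$ form an orthonormal basis of the odd vectors. In this basis,
\[
S_o=\sqrt p\begin{pmatrix}1&-3&1&1\\-3&1&1&1\\1&1&1&-3\\1&1&-3&1\end{pmatrix}\otimes I_p.
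\]
Let $\widetilde U$ be $U$ with the second copy negated. Then $S_o$ has eigenvalue $0$ on the range of $U$, eigenvalue $-\sigma$ on the range of $\widetilde U$, and eigenvalue $\sigma$ on the odd vectors orthogonal to both. In particular, $SU=0$. The nonnegative matrix $Y+2\Xi$ has row sums $8p$, so $S\succeq-8pI$.

\medskip\noindent\textit{Step II: The Hessian.} Write $\|\cdot\|_{\mathcal P}$ and $\|\cdot\|_{\mathcal R}$ for the Frobenius norm restricted to these sets of entries. By Lemma \ref{lem:split}$(i)$,
\begin{equation}\label{eq:four}
\begin{aligned}
Q(V)={}&\Big[\ip{S_o}{V_oV_o^\top}+\sigma\|(I-\Pi)V_o\|^2\Big]+\tfrac12\|\Pi\dot X\Pi\|^2+4\|\dot X\|_{\mathcal P}^2\\
&+\Big[\ip{S_e}{V_eV_e^\top}+\sigma\|V_e\|^2+\tfrac{\kappa-1}2\|\dot X\|_{\mathcal R}^2\Big].
\end{aligned}
\end{equation}
The first bracket is nonnegative by Step I. For the second, denote the rows of $V_e$ by $v_{c\ell\xi}$, and put
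\[
R=\sum_{c,\ell,\xi}\ip{v_{c\ell\xi}}\xi^2,\qquad T=\sum_{c,\ell,\xi}\ \sum_{\xi'\in\mathcal B_\ell\setminus\{\xi\}}\ip{v_{c\ell\xi}}{\xi'}^2.
\]
Then $\|V_e\|^2=2(R+T)$, and Lemma \ref{lem:split}$(ii)$ gives $\|\dot X\|_{\mathcal R}^2\ge8\rho^2T=4\sqrt p\,T$. With $t_{c\ell}=2\sum_\xi v_{c\ell\xi}$,
\[
-\ip{S_e}{V_eV_e^\top}=\sum_c\big(\|t_{c1}\|^2+\|t_{c2}\|^2+6\ip{t_{c1}}{t_{c2}}\big)\le4\sum_{c,\ell}\|t_{c\ell}\|^2\le32R+32pT.
\]
For the last inequality, expand $t_{c\ell}$ in the basis $\mathcal B_\ell$. In the coordinate $\xi'$, separate the term $\xi=\xi'$ and apply Cauchy--Schwarz to the others.

Since $\kappa\ge16\sqrt p$, the second bracket of \eqref{eq:four} is at least $(8\sqrt p-32)R+6\sqrt p\,T$. Both coefficients are positive, so $Q\ge0$.

\medskip\noindent\textit{Step III: Strictness.} Suppose $Q(V)=0$. Then $V_e=0$, and every term of \eqref{eq:four} vanishes. The first two terms force $V=U\Omega+\widetilde UG$, with $\Omega$ skew and $G\in\R^{p\times p}$.

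Within the first copy, $\dot X_{ij}=u_i^\top(G+G^\top)u_j$. Every pair in $\mathcal B_1\times\mathcal B_2$ occurs in $\mathcal P$ with suitable signs, so $G$ is skew. Between the copies, $\dot X_{ij}=\pm2u_i^\top Gu_j$, and this vanishes on $\mathcal R$. Hence $G=0$ and $\dot X=0$. Since $X\ne Y$, the point $U$ is a strict spurious minimum.

\medskip\noindent\textit{Step IV: General rank.} Take the direct sum of $\lfloor r/2\rfloor$ such instances. If $r$ is odd, add the $1\times1$ instance with $Y=\sigma$, $U=\sqrt\sigma$ and weight one. Give weight $\kappa$ to all entries between different summands.

Index the summands by $k$. Each has $U_k^\top U_k=\sigma I$, $S_kU_k=0$ and $S_k\succeq-8pI$. Partition $V$ into blocks $V_{kl}$. Then
\[
Q(V)=\sum_kQ_k(V_{kk})+\sum_{k<l}\Big[\ip{S_k}{V_{kl}V_{kl}^\top}+\ip{S_l}{V_{lk}V_{lk}^\top}+\kappa\|\dot X_{kl}\|^2\Big].
\]
Since $\dot X_{kl}=V_{kl}U_l^\top+U_kV_{lk}^\top$,
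\[
\|\dot X_{kl}\|^2\ge\sigma\|(I-\Pi_k)V_{kl}\|^2+\sigma\|(I-\Pi_l)V_{lk}\|^2.
\]
Each bracket is therefore at least $(\kappa-2\sqrt p)\|\dot X_{kl}\|^2$. The direct sum is a strict spurious minimum of width at least $\lfloor r/2\rfloor p\ge\kappa^2r/1536$.\qed

\subsection{Proof of Theorem \ref{thm:ranktwo}$(ii)$}
An index now consists of a copy $c\in\{1,2\}$, a coordinate $k\le p$ and a sign. The matrix $Y$ again indicates equal copies. Fix $w\ge5$, let $a=(w-1)/(w+1)\ge2/3$, and let the rows of $U$ be $\pm\sqrt a\,e_k$. The weights are:
\begin{itemize}
\item $w$ on the diagonal, and $1$ between $(c,k,+)$ and $(c,k,-)$;
\item $1/(4p)$ for equal copies and different coordinates;
\item $4$ for different copies and different coordinates;
\item $0$ elsewhere.
\end{itemize}
The required diagonal dominance holds for large $w$.

We have $w(a-1)=-(1+a)$. So within a copy, $S_{ij}=-(1+a)$ for equal coordinates and $S_{ij}=-1/(4p)$ otherwise. Between copies, $S_{ij}=0$. These values do not depend on the signs, so $S$ vanishes on odd vectors and $SU=0$.

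Define $R$ and $T$ as above, using the standard basis only. The absolute row sums of $S$ are at most $9/2$, which gives $\ip S{VV^\top}\ge-9(R+T)$. By Lemma \ref{lem:split}$(ii)$, the diagonal contributes at least $4waR\ge13R$ to $Q$. The entries of weight $4$ contribute at least $16aT\ge10T$. Hence $Q(V)\ge R+T$.

If $Q(V)=0$, then $V$ is odd and $\dot X$ vanishes on all entries of positive weight. On copy $c$, the rows of $V$ have the form $G_c^\top u_i$ for some $G_c\in\R^{p\times p}$. The entries within the copy force $G_c$ to be skew, and those between the copies then force $G_1=G_2$. Thus $\dot X=0$. Since $g(U)>0$, the claim follows.\qed

\subsection{Proof of Proposition \ref{prop:beta}}
Keep only the first copy of the Hadamard configuration. Then $n=4p$, $Y=J$ and $U^\top U=2\sqrt p\,I$. No entry of $X$ equals $1$. We can therefore choose continuous functions $\varphi_{ij}''=\varphi_{ji}''$ with values in $[\frac12,4\sqrt p]$ such that $\varphi_{ij}''(X_{ij})=4\sqrt p$, and such that the average of $\varphi''_{ij}$ between $1$ and $X_{ij}$ is $5$ on $\mathcal P$ and $1$ elsewhere. Fix $\varphi_{ij}(1)=\varphi_{ij}'(1)=0$. By \eqref{eq:secant},
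\[
S=X\circ(J-2\Xi)-J-\Xi=\widehat U\widehat U^\top-J-\Xi,
\]
where $\widehat U$ is $U$ with the second basis negated. Since $\widehat U^\top U=0$ and $(J+\Xi)U=0$, we have $SU=0$. The row sums of $J+\Xi$ are $6p$, so $S\succeq-6pI$. Lemma \ref{lem:split}$(i)$ now gives
\[
Q(V)\ge-6p\|(I-\Pi)V\|^2+2\sqrt p\,\|\dot X\|^2\ge\tfrac12\sqrt p\,\|\dot X\|^2.
\]
Since $X\ne Y$, the point $U$ is a strict spurious minimum.\qed

\end{document}
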